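\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dl}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\mn}[1]{\mathsf{#1}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Lmc}{\mathcal{L}}
\newcommand{\Cmc}{\mathcal{C}}
\newcommand{\Dmc}{\mathcal{D}}
\newcommand{\Mmc}{\mathcal{M}}
\newcommand{\Pmc}{\mathcal{P}}
\newcommand{\Umc}{\mathcal{U}}
\newcommand{\Wmc}{\mathcal{W}}
\newcommand{\sub}{\mn{sub}}
\newcommand{\rol}{\mn{rol}}
\newcommand{\tp}{\mn{tp}}
\newcommand{\lk}{\mn{lk}}
\newcommand{\vis}{\mn{vis}}
\newcommand{\Sep}{\mn{Sep}}
\newcommand{\go}{\mn{go}}
\newcommand{\size}[1]{\lVert #1\rVert}

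\title{Tight Bounds for Counting-Free Interpolants\\ under \dl{ALCHOQ} and \dl{ALCHIQ} Ontologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of interpolants without number restrictions when the input concepts and ontology may use them. The best algorithm so far covers \dl{ALCQ}, takes fourfold exponential time, and gives a triple exponential bound even on the DAG size of its output. We show that, whenever they exist, (i)~\dl{ALC} and \dl{ALCO} interpolants under \dl{ALCHOQ} ontologies can be computed as DAGs in double exponential time, and (ii)~\dl{ALC} and \dl{ALCI} interpolants under \dl{ALCHIQ} ontologies can be computed as DAGs in triple exponential time. We also prove matching lower bounds. Under \dl{ALCQ} ontologies, \dl{ALC} interpolants may need double exponential role depth and triple exponential length. Under \dl{ALCIQ} ontologies, \dl{ALCI} interpolants may need triple exponential role depth and fourfold exponential length.
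\end{abstract}

\section{Introduction}

An interpolant for a concept inclusion $C\sqsubseteq D$ is a concept that lies between $C$ and $D$ and is written in a prescribed vocabulary. In description logic (DL), interpolants provide explicit definitions and concepts that separate positive from negative examples~\cite{tCFS13,JLPW22}. If the DL has the Craig Interpolation Property (CIP), they can usually be read off a proof of the inclusion~\cite{tCFS13}. Role inclusions and nominals destroy the CIP~\cite{AJMOW23}. A valid inclusion may also lack an interpolant when we restrict the constructors that the interpolant may use. In this paper the input may contain number restrictions, and the interpolant may not.

The \emph{existence} of such counting-free interpolants was studied by Kuijer, Tan, Wolter, and Zakharyaschev~\cite{KTWZ25}. For graded modal logic with the universal modality they show that it is \textsc{2ExpTime}-complete, also if either nominals or inverses are added, and undecidable if both are. Their procedures search for bisimilar models and do not output an interpolant. The first elementary constructions are due to Jung, Ko{\l}odziejski, and Wolter~\cite{JKW25}. Under \dl{ALCH} ontologies, they compute the DAG of an \dl{ALC} interpolant in double exponential time. Under \dl{ALCQ} ontologies, they need fourfold exponential time, and their size bound is triple exponential even for DAGs. They leave open the combination \dl{ALCHQ} as well as nominals and inverse roles. The same authors have since obtained triple exponential time algorithms and tight size bounds for Craig interpolants in hybrid and graded hybrid modal logics~\cite{JKW26}. There the interpolant belongs to the logic of the input, so it may count whenever the input does, and there are no inverses. For graded fixpoint formulae, the efficient construction of counting-free separators is left aside in~\cite{JK25}.

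We determine the cost of computing counting-free interpolants for all extensions of \dl{ALCQ} by role inclusions and by one of nominals and inverse roles. The table shows the worst case, for arbitrary signatures and numbers in binary. In each entry the number of exponentials is optimal (Theorems~\ref{thm:forward}, \ref{thm:inverse}, and~\ref{thm:lower}).
\begin{center}
\begin{tabular}{llcc}
\hline
ontology and concepts & interpolant & time, DAG size, role depth & length as a word\\
\hline
\dl{ALCQ}, \dl{ALCHQ} & \dl{ALC} & 2-exponential & 3-exponential\\
\dl{ALCOQ}, \dl{ALCHOQ} & \dl{ALC}, \dl{ALCO} & 2-exponential & 3-exponential\\
\dl{ALCIQ}, \dl{ALCHIQ} & \dl{ALCI} & 3-exponential & 4-exponential\\
\hline
\end{tabular}
\end{center}
For \dl{ALCQ}, this improves on~\cite{JKW25} by two exponentials in time and by one in DAG size, and the same algorithm covers \dl{ALCH}. To our knowledge, no elementary bound was known for the last row. The table has no row for \dl{ALCOIQ}: since subsumption in that logic is decidable, the undecidability result of~\cite[Theorem~7]{KTWZ25} excludes any computable bound on the size of \dl{ALCI} or \dl{ALCOI} interpolants.

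From~\cite{JKW25} we take the idea of computing one entailed concept $\Sep(t)$ for every type $t$. We obtain these concepts by describing a propagation procedure, similar to arc consistency~\cite{Mac77}, which runs inside an interpretation and maintains the types that an element could still have, judging from the signature alone. Three further ideas lead to the bounds.
\begin{itemize}
\item The number restrictions of a type are decided by exponentially many successors. It suffices to enumerate these, which saves an exponential over enumerating all possible neighbourhoods.
\item With nominals, the two sides of the inclusion report in each round the state of the procedure at their nominals. The reports only decrease, so there are just double exponentially many sequences of them.
\item With inverse roles, the procedure runs on pairs of elements. Its history at a pair is the transcript of a conversation between the two elements, and each can check its own part. This makes the procedure expressible in \dl{ALCI}.
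\end{itemize}

\section{Preliminaries}

We recall the DLs that we use; see~\cite{BHLS17} for background. A \emph{role} is a role name $r$ or an \emph{inverse role} $r^-$, and $(r^-)^-=r$. \emph{Concepts} are given by
\[
C,D ::= \top\mid A\mid\{a\}\mid\neg C\mid C\sqcap D\mid(\geq k\ r.C),
\]
where $A$ is a concept name, $a$ an individual name, $r$ a role, and $k$ a number in binary. Concepts $\{a\}$ are \emph{nominals}. We write $\exists r.C$ for $(\geq 1\ r.C)$ and use $\bot$, $\sqcup$, $\to$, $\leftrightarrow$, $\forall r.C$, and $(\leq k\ r.C)$ as the usual abbreviations. An \emph{ontology} is a finite set of concept inclusions $C\sqsubseteq D$ and role inclusions $r\sqsubseteq s$. In \dl{ALC} there are no role inclusions, nominals, inverse roles, or numbers $k\neq 1$. The letters \dl{H}, \dl{O}, \dl{I}, and \dl{Q}, respectively, allow them. Interpretations $\Imc=(\Delta^\Imc,\cdot^\Imc)$, models, and $\Omc\models C\sqsubseteq D$ have their standard meaning. Interpretations may be infinite, and different individual names may denote the same element.

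The \emph{length} $\size{X}$ of a syntactic object is its length as a word. The \emph{DAG representation} of a concept stores each subconcept once, and its \emph{DAG size} is the number of distinct subconcepts. The \emph{role depth} is the nesting depth of restrictions $(\geq k\ r.C)$. For a counting-free concept, the role depth is at most the DAG size and the length is at most exponential in it. A bound is \emph{$k$-exponential} if it has the form $\exp_k(p(n))$ for a polynomial $p$, where $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$.

A \emph{signature} $\Sigma$ is a finite set of concept, role, and individual names. Let $\Lmc\in\{\dl{ALC},\dl{ALCO},\dl{ALCI}\}$. An \emph{$\Lmc(\Sigma)$ concept} is an $\Lmc$ concept all of whose names are in $\Sigma$. Such a concept $E$ is an \emph{$\Lmc(\Sigma)$ interpolant for $\Omc\models C_0\sqsubseteq D_0$} if $\Omc\models C_0\sqsubseteq E$ and $\Omc\models E\sqsubseteq D_0$. The \emph{input size} is $\size{\Omc}+\size{C_0}+\size{D_0}+\size{\Sigma}$. The last summand matters only for individual names, since concept and role names that do not occur in $\Omc,C_0,D_0$ can be interpreted as empty and thus removed from any interpolant.

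The set $\Gamma$ of \emph{visible atoms} consists of the concept names in $\Sigma$ and, if $\Lmc=\dl{ALCO}$, the nominals $\{a\}$ with $a\in\Sigma$. The set $\Pi$ of \emph{visible roles} consists of the role names in $\Sigma$ and, if $\Lmc=\dl{ALCI}$, their inverses. We write $\mn{at}(d)$ for the set of visible atoms true at an element $d$. A relation $Z\subseteq\Delta^\Imc\times\Delta^\Jmc$ is an \emph{$\Lmc(\Sigma)$-bisimulation} if for all $(d,e)\in Z$ and $s\in\Pi$:
\begin{description}
\item[Atom] $\mn{at}(d)=\mn{at}(e)$;
\item[Forth] every $s$-successor of $d$ is related by $Z$ to an $s$-successor of $e$;
\item[Back] every $s$-successor of $e$ is related by $Z^{-1}$ to an $s$-successor of $d$.
\end{description}
Two concepts are \emph{jointly $\Lmc(\Sigma)$-consistent under $\Omc$} if they hold at two elements of models of $\Omc$ that are related by such a bisimulation. We omit $\Lmc(\Sigma)$ and $\Omc$ when they are clear. The following criterion is standard~\cite{AJMOW23,KTWZ25}.

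\begin{lemma}\label{lem:criterion}
There is an $\Lmc(\Sigma)$ interpolant for $\Omc\models C_0\sqsubseteq D_0$ iff $C_0$ and $\neg D_0$ are not jointly $\Lmc(\Sigma)$-consistent under $\Omc$.
\end{lemma}

Our upper bounds use only the direction from left to right, which holds because bisimilar elements satisfy the same $\Lmc(\Sigma)$ concepts. Their proofs establish the other direction for all cases in which we apply it.

\section{Number Restrictions}\label{sec:local}

This section provides the tool with which both algorithms handle counting. We begin with an example of how a counting-free concept can exploit a number restriction.

\begin{example}
Let $\Sigma=\{r,A_1,A_2\}$, $C=(\leq 2\ r.\top)$, and
\[
D=\exists r.(A_1\sqcap A_2)\sqcap\exists r.(A_1\sqcap\neg A_2)\sqcap\exists r.\neg A_1 .
\]
Colour each element $d$ with $\mn{at}(d)$. An instance of $C$ sees at most two colours among its $r$-successors, and an instance of $D$ sees at least three. The disjunction, over all pairs of colours, of ``every $r$-successor has one of these two colours'' is therefore an $\dl{ALC}(\Sigma)$ interpolant for $\emptyset\models C\sqsubseteq\neg D$.
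\end{example}

In general we shall need double exponentially many colours, and we have to express succinctly which sets of colours an element of a given type can see.

Fix $\Omc,C_0,D_0,\Sigma$, and $\Lmc$, and let $n$ be the input size. Let $\sub$ consist of $\Gamma$ and all subconcepts of $\Omc,C_0,D_0$. Let $\rol$ consist of the role names in $\Omc,C_0,D_0,\Sigma$. In Section~\ref{sec:inverse}, $\rol$ also contains their inverses, and each role inclusion $r\sqsubseteq s$ is understood to come with $r^-\sqsubseteq s^-$.

A \emph{type} is a set $t\subseteq\sub$ that respects the Boolean meaning of all concepts $\top$, $\neg C$, and $C\sqcap D$ in $\sub$, and that contains $D$ whenever $C\in t$ and $C\sqsubseteq D\in\Omc$. A \emph{link} is a triple $p=(t,R,t')$ of a \emph{source} type $t$, a non-empty set $R\subseteq\rol$ closed under the role inclusions of $\Omc$, and a \emph{target} type $t'$. There are at most $2^n$ types and $2^{4n}$ links. We put $\vis(p)=R\cap\Pi$ and call $p$ \emph{visible} if $\vis(p)\neq\emptyset$. The link \emph{counts for} $(\geq k\ r.C)$ if $r\in R$ and $C\in t'$. A \emph{star for $t$} is a possibly infinite multiset of links with source $t$ such that
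\begin{itemize}
\item each $(\geq k\ r.C)\in\sub$ is in $t$ iff at least $k$ members count for it, and
\item each nominal is contained in the target of at most one member.
\end{itemize}
Stars are a variant of the star-types commonly used for logics with counting, see e.g.~\cite{KTWZ25}.

For elements $d,e$ of an interpretation $\Imc$, let $R(d,e)=\{r\in\rol\mid(d,e)\in r^\Imc\}$ and $\tp(d)=\{C\in\sub\mid d\in C^\Imc\}$. If $\Imc$ is a model of $\Omc$, then the links $\lk(d,e)=(\tp(d),R(d,e),\tp(e))$, one for each $e$ with $R(d,e)\neq\emptyset$, form a star for $\tp(d)$. We call it the \emph{star of $d$}. Conversely, induction on the concepts in $\sub$ gives the following.

\begin{lemma}\label{lem:truth}
Let a type $t_u$ be assigned to each element $u$ of an interpretation $\Jmc$. Suppose that every $u$ satisfies exactly those concept names and nominals from $\sub$ that are in $t_u$, and that the triples $(t_u,R(u,v),t_v)$ with $R(u,v)\neq\emptyset$ form a star for $t_u$. Then $\tp(u)=t_u$ for all $u$, and $\Jmc$ is a model of $\Omc$.
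\end{lemma}

A link with source $t$ is \emph{free} if its target contains no nominal and it counts for no restriction in $\sub\setminus t$. Adding free links with source $t$ to a star for $t$ gives a star for $t$. Let $\kappa=n2^n$.

\begin{lemma}\label{lem:core}
Every star for $t$ contains a star for $t$ with at most $\kappa$ members, called a \emph{core}, outside of which all members are free.
\end{lemma}

\begin{proof}
For each $(\geq k\ r.C)\in t$, keep $k$ members that count for it. For each $(\geq k\ r.C)\in\sub\setminus t$, keep all members that count for it; there are fewer than $k$. Keep also all members whose target contains a nominal. Each concept in $\sub$ contributes at most $2^n$ members.
\end{proof}

Now let $\Cmc$ be a finite set of \emph{colours}, each of which \emph{admits} certain links. A \emph{coloured star} is a star in which every member $p$ is paired with a colour $c$ that admits it. A \emph{view} is a subset of $\Gamma\cup(\Pi\times\Cmc)$. The view of a coloured star $S$ for $t$ is
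\[
V_S=(t\cap\Gamma)\cup\{(s,c)\mid (p,c)\in S,\ s\in\vis(p)\}.
\]
A view \emph{supports $t$} if it is the view of a coloured star for $t$. It \emph{supports $(p,c)$} if it is the view of a coloured star with member $(p,c)$. In both cases the star can be chosen finite: keep a core, the member $(p,c)$, and one witness for each pair in the view. We regard views as truth assignments to the propositional variables $\Gamma\cup(\Pi\times\Cmc)$.

\begin{lemma}\label{lem:formula}
Given at most double exponentially many colours and the links that they admit, one can construct in double exponential time propositional formulae $\varphi_t$ and $\varphi_{p,c}$ that are true in exactly the views that support $t$ and $(p,c)$, respectively.
\end{lemma}

\begin{proof}
For a coloured star $S$ for $t$, put
\[
\psi_S=\bigwedge_{x\in V_S}x\ \wedge\bigwedge_{A\in\Gamma\setminus V_S}\neg A\ \wedge
\bigwedge_{(s,c)\in(\Pi\times\Cmc)\setminus V_S}\Big((s,c)\to\bigvee_{p}\ \bigwedge_{s'\in\vis(p)}(s',c)\Big),
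\]
where $p$ ranges over the free links with source $t$ such that $c$ admits $p$ and $s\in\vis(p)$. We claim that a view $V$ satisfies $\psi_S$ iff it is the view of a coloured star obtained from $S$ by adding free links. If $V$ satisfies $\psi_S$, add for each $(s,c)\in V\setminus V_S$ a member $(p,c)$ given by a true disjunct. This produces all missing pairs and none outside $V$. Conversely, if $V$ arises by adding free links, then each $(s,c)\in V\setminus V_S$ stems from an added member $(p,c)$, and the disjunct for $p$ is true.

By Lemma~\ref{lem:core}, we can take for $\varphi_t$ the disjunction of $\psi_S$ over all coloured stars $S$ for $t$ with at most $\kappa$ members. For $\varphi_{p,c}$ we take those with at most $\kappa+1$ members, one of which is $(p,c)$. In each case there are at most $(2^{4n}|\Cmc|+1)^{\kappa+1}$ candidates to inspect, a double exponential number.
\end{proof}

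The corresponding concept in~\cite{JKW25} has a disjunct for every possible \emph{set} of colours, which accounts for the third exponential there. The fourth comes from satisfiability tests on the concepts built so far. Lemma~\ref{lem:formula} avoids both.

\section{Role Inclusions and Nominals}\label{sec:forward}

We now treat the DLs without inverse roles. Our first main result is the following.

\begin{theorem}\label{thm:forward}
Let $\Omc$ be an \dl{ALCHOQ} ontology, $C_0,D_0$ be \dl{ALCOQ} concepts, $\Sigma$ be a signature, and $\Lmc\in\{\dl{ALC},\dl{ALCO}\}$. If $\Omc\models C_0\sqsubseteq D_0$ has an $\Lmc(\Sigma)$ interpolant, then the DAG representation of one can be computed in time double exponential in the input size.
\end{theorem}

Joint consistency speaks about two models, which we call sides $1$ and $2$. Because of nominals, they have to be kept apart. As in~\cite{AJMOW23}, a \emph{mosaic} is thus a pair $M=(M^1,M^2)$ of sets of types. We order mosaics by componentwise inclusion. There are at most $N=4^{2^n}$ of them. A \emph{frame} is a set $\Theta$ of types such that each nominal in $\sub$ lies in exactly one type of $\Theta$, and each $t\in\Theta$ has a star with all targets in $\Theta$. The types realized in a model of $\Omc$ form a frame. By Lemma~\ref{lem:core}, all frames can be listed in double exponential time.

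An interpolant cannot find out what happens at a nominal outside $\Sigma$, so we let each side announce it. A \emph{play} of length $k\leq N$ is a sequence
\[
g=(\Theta^1,\Theta^2,\gamma^1_0,\gamma^2_0,\dots,\gamma^1_{k-1},\gamma^2_{k-1})
\]
in which $\Theta^1,\Theta^2$ are frames and each $\gamma^j_i$ assigns to every nominal $\{a\}\in\sub$ a mosaic $\gamma^j_i(a)$, with
\[
(\Theta^1,\Theta^2)\supseteq\gamma^j_0(a)\supseteq\gamma^j_1(a)\supseteq\cdots.
\]
The colours for $g$ are the mosaics contained in $(\Theta^1,\Theta^2)$. On side $j$, a colour $M$ admits the links with target in $M^j$. We write \emph{$j$-supports} and $\varphi^j_t$ for the resulting notions from Section~\ref{sec:local}.

Given $g$ and any interpretation $\Imc$, we define colours $M_i(d)$ and views $V_i(d)$ for $d\in\Delta^\Imc$ and $i\leq k$. Let $M_0(d)=(\Theta^1,\Theta^2)$ and
\[
V_i(d)=\mn{at}(d)\cup\{(s,M_i(e))\mid s\in\Pi,\ (d,e)\in s^\Imc\}.
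\]
For $i<k$, the set $M^j_{i+1}(d)$ consists of those $t\in M^j_i(d)$ that satisfy
\begin{description}
\item[(Support)] $V_i(d)$ $j$-supports $t$, and
\item[(Nominal)] $M_i(d)=\gamma^j_i(a)$ for every nominal $\{a\}\in t$.
\end{description}
The colour $M_i(d)$ decreases with $i$ and depends only on the prefix of $g$ of length $i$. If $\Imc$ is a model of $\Omc$, we call $g$ \emph{$j$-truthful} for $\Imc$ if $\Theta^j$ is the set of types realized in $\Imc$ and $\gamma^j_i(a)=M_i(a^\Imc)$ for all $i<k$ and $\{a\}\in\sub$. Side $j$ can always remain truthful: it announces $\gamma^j_k(a)=M_k(a^\Imc)$, whatever the other side does.

\begin{lemma}\label{lem:fsound}
If $g$ is $j$-truthful for a model $\Imc$ of $\Omc$, then $\tp(d)\in M^j_i(d)$ for all $d\in\Delta^\Imc$ and $i\leq k$.
\end{lemma}

\begin{proof}
This is clear for $i=0$. Suppose it holds for $i<k$. Then $M_i(e)$ admits $\lk(d,e)$ on side $j$, and colouring the star of $d$ in this way gives the view $V_i(d)$. So $\tp(d)$ satisfies (Support). If $\{a\}\in\tp(d)$, then $d=a^\Imc$, and (Nominal) holds by truthfulness.
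\end{proof}

The next lemma needs no truthfulness, and $\Imc$ need not be a model of $\Omc$.

\begin{lemma}\label{lem:fcomplete}
Let $g$ have length $N$, and let $t_1\in M^1_N(d)$ and $t_2\in M^2_N(d)$ for an element $d$ of an interpretation $\Imc$. Then $t_1$ and $t_2$ are realized at $\Lmc(\Sigma)$-bisimilar elements of models of $\Omc$.
\end{lemma}

\begin{proof}
Let $\Dmc_i$ be the set of mosaics contained in $M_i(e)$ for some $e\in\Delta^\Imc$. The sets $\Dmc_0\supseteq\dots\supseteq\Dmc_N$ are non-empty and have at most $N$ elements, so $\Dmc_i=\Dmc_{i+1}$ for some $i<N$. Let $\Mmc$ be the set of maximal elements of $\Dmc_i$. For each $M\in\Dmc_i$, fix $\widehat M\in\Mmc$ with $M\subseteq\widehat M$.

Let $M\in\Mmc$. As $M\in\Dmc_{i+1}$, there is an element $d_M$ with $M\subseteq M_{i+1}(d_M)\subseteq M_i(d_M)$. By maximality, both inclusions are equalities. Hence, for both $j$ and all $t\in M^j$,
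\begin{equation}\label{eq:stable}
V_i(d_M)\text{ $j$-supports }t,\qquad\text{and}\qquad M=\gamma^j_i(a)\text{ for all }\{a\}\in t.
\end{equation}

We build a model $\Jmc_j$ for each side. The \emph{homes} of $t\in\Theta^j$ are the $M\in\Mmc$ with $t\in M^j$. If there is no such $M$, then $t$ has the single home $*$. The elements of $\Jmc_j$ are the triples $(t,M,l)$ where $t\in\Theta^j$, $M$ is a home of $t$, and $l\in\mathbb N$, with $l=0$ if $t$ contains a nominal. By~\eqref{eq:stable}, a type containing a nominal has only one home. Since $\Theta^j$ is a frame, each nominal in $\sub$ thus occurs in the type of exactly one element. We can therefore interpret concept names and nominals according to the first component.

For every element $u=(t,M,l)$, choose a finite star for $t$ with targets in $\Theta^j$. If $M\in\Mmc$, choose it as a coloured star for side $j$ with view $V_i(d_M)$, using~\eqref{eq:stable}. For each member $p=(t,R,t')$, choose an element $v$ of type $t'$ and put $(u,v)$ into exactly the roles in $R$. We impose two requirements on this choice.
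\begin{itemize}
\item If $M\in\Mmc$ and $p$ is visible with colour $M'$, then $v$ has home $\widehat{M'}$. This makes sense because $M'$ occurs in $V_i(d_M)$, so that $M'\in\Dmc_i$, and $t'$ lies in the $j$-th component of $M'$.
\item Different members receive different elements. This is possible because a type containing a nominal is the target of at most one member, and every other type has infinitely many copies in each of its homes.
\end{itemize}
There are no further edges. By Lemma~\ref{lem:truth}, $\Jmc_j$ is a model of $\Omc$ in which $(t,M,l)$ realizes $t$.

Consider an element with home $M\in\Mmc$. Its visible atoms are $\mn{at}(d_M)$. For $s\in\Pi$, the set of homes of its $s$-successors is $\{\widehat{M'}\mid(s,M')\in V_i(d_M)\}$. Neither depends on the side or on the element. So having the same home in $\Mmc$ is a bisimulation between $\Jmc_1$ and $\Jmc_2$. Finally, $M_N(d)\in\Dmc_i$, and $\widehat{M_N(d)}$ is a home of $t_1$ on side~$1$ and of $t_2$ on side~$2$.
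\end{proof}

We next describe the procedure by $\Lmc(\Sigma)$ concepts. For a play $g$ of length $k$ and $t\in\Theta^j$, the concept $\Sep_g(j,t)$ will hold at $d$ iff $t\in M^j_k(d)$. For a colour $M$, the concept
\[
[M]_g=\bigsqcap_{j=1,2}\Big(\bigsqcap_{t\in M^j}\Sep_g(j,t)\sqcap\bigsqcap_{t\in\Theta^j\setminus M^j}\neg\Sep_g(j,t)\Big)
\]
then holds at $d$ iff $M_k(d)=M$.

\smallskip\noindent\textbf{Inductive Base.} If $g$ has length $0$, let $\Sep_g(j,t)=\top$.

\smallskip\noindent\textbf{Inductive Step.} Let $\varphi^j_t[g]$ be the concept obtained from $\varphi^j_t$ by replacing each variable $(s,M)$ with $\exists s.[M]_g$. For a play $g'=g\gamma^1\gamma^2$, let
\[
\Sep_{g'}(j,t)=\Sep_g(j,t)\sqcap\varphi^j_t[g]\sqcap\bigsqcap_{\{a\}\in t}[\gamma^j(a)]_g .
\]
The second conjunct expresses (Support) by Lemma~\ref{lem:formula}, and the third expresses (Nominal). So the concepts have the intended meaning in every interpretation.

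\smallskip
It remains to remove the dependence on the play. We use disjunctions for the announcements of side~$1$ and conjunctions for those of side~$2$. A case distinction of this form over the types of nominals appears in~\cite{JKW26}; here we make one in every round. For $g$ of length $N$, let $E_g$ be the disjunction of all $\Sep_g(1,t)$ with $C_0\in t\in\Theta^1$. For shorter plays, and finally for the result, put
\[
E_g=\bigsqcup_{\gamma^1}\bigsqcap_{\gamma^2}E_{g\gamma^1\gamma^2}
\qquad\text{and}\qquad
E=\bigsqcup_{\Theta^1}\bigsqcap_{\Theta^2}E_{(\Theta^1,\Theta^2)},
\]
where $\gamma^j$ ranges over the announcements allowed for side $j$ after $g$, and $\Theta^j$ over all frames.

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
Assume that $C_0$ and $\neg D_0$ are not jointly consistent, and let $\Imc$ be a model of $\Omc$. First let $d\in C_0^\Imc$. By Lemma~\ref{lem:fsound}, $d$ satisfies $E_g$ for all $1$-truthful $g$ of length $N$. By downward induction, choosing the truthful disjunct, the same holds for all shorter $1$-truthful plays. Hence $d\in E^\Imc$.

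Now let $d\in E^\Imc$. Descend in $E$, choosing at each disjunction a disjunct true at $d$ and at each conjunction the truthful announcement of side~$2$. We reach a $2$-truthful play $g$ of length $N$ with $d\in E_g^\Imc$. Then $M^1_N(d)$ contains a type that contains $C_0$, and $\tp(d)\in M^2_N(d)$ by Lemma~\ref{lem:fsound}. If $d\notin D_0^\Imc$, then $C_0$ and $\neg D_0$ would be jointly consistent by Lemma~\ref{lem:fcomplete}. So $d\in D_0^\Imc$, and $E$ is an interpolant.

To bound the time, we count plays. A decreasing sequence of $k\leq N$ mosaics is determined by $k$ and by the number of mosaics $M$ in it with $t\in M^j$, for each $j$ and $t$. A play consists of a pair of frames and at most $2n$ such sequences of a common length. So there are at most $N\cdot(N+1)^{1+2n\cdot 2^{n+1}}$ plays, which is double exponential. By Lemma~\ref{lem:formula}, the nodes of the DAG that belong to one play are constructed in double exponential time.
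\end{proof}

Unfolding the DAG gives an interpolant of triple exponential length. In~\cite{JKW25} it is expected that interpolants become smaller in the absence of concept inclusions. Our construction confirms this for \dl{ALCHQ}.

\begin{proposition}\label{prop:flat}
Let $\Omc$ consist of inclusions between role names, and let $C_0,D_0$ be \dl{ALCQ} concepts. If $\Omc\models C_0\sqsubseteq D_0$ has an $\dl{ALC}(\Sigma)$ interpolant, then it has one of double exponential length.
\end{proposition}

\begin{proof}
Run the construction with $N=n+1$. Without nominals, each pair of frames has one play of each length. Every round multiplies the length of the concepts $\Sep_g(j,t)$ by at most a double exponential factor, so $E$ has double exponential length.

Only Lemma~\ref{lem:fcomplete} needs a new proof. The homes of $t\in\Theta^j$ are now $*$ and all pairs $(M,i)$ such that $i\leq N$, $t\in M^j$, and $M=M_i(e)$ for some $e$. For $i\geq1$, fix one such $e$, independently of $j$ and $t$. Elements with home $(M,i)$ use a coloured star with view $V_{i-1}(e)$, and a visible member of colour $M'$ leads to the home $(M',i-1)$. Their other members, and all members of stars of elements with home $*$, lead to the home $*$. Elements with a home $(M,0)$ have no successors and satisfy no concept names. The role inclusions hold, and having the same home other than $*$ is a bisimulation. Elements with home $*$ realize their types. By induction on $i$, an element with home $(M,i)$ agrees with its type on all concepts in $\sub$ of role depth less than $i$. For the home $(M_N(d),N)$, this is all of $\sub$.
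\end{proof}

\section{Inverse Roles}\label{sec:inverse}

With inverse roles, an edge is counted at both of its ends. We can then no longer give an element new predecessors at will, as we did in Lemma~\ref{lem:fcomplete}. Our second main result is that this costs one exponential.

\begin{theorem}\label{thm:inverse}
Let $\Omc$ be an \dl{ALCHIQ} ontology, $C_0,D_0$ be \dl{ALCIQ} concepts, $\Sigma$ be a signature, and $\Lmc\in\{\dl{ALC},\dl{ALCI}\}$. If $\Omc\models C_0\sqsubseteq D_0$ has an $\Lmc(\Sigma)$ interpolant, then the DAG representation of one can be computed in time triple exponential in the input size.
\end{theorem}

The inverse of a link $p=(t,R,t')$ is $p^-=(t',\{r^-\mid r\in R\},t)$. Let $\Lambda$ be the largest set of links that is closed under inverses and in which every link belongs to a star consisting of links from the set. It contains all links $\lk(d,e)$ of models of $\Omc$. It is obtained by repeatedly deleting offending links, which takes double exponential time by Lemma~\ref{lem:core}. Put
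\[
\lambda=|\Lambda|,\qquad\mu=\lambda^2+1,\qquad N=\mu^{2^\lambda+1}.
\]
Thus $N$ is now triple exponential. The colours are the subsets of $\Lambda$, and $c$ admits $p$ iff $p\in c$. We write $c^-=\{p^-\mid p\in c\}$ and, for a view $V$,
\[
f(V,c)=\{p\in c\mid V\text{ supports }(p,c)\}.
\]

Given any interpretation $\Imc$, we colour \emph{all} pairs $(d,e)$ of elements, adjacent or not. Let $c_0(d,e)=\Lambda$ and, for $k\geq0$,
\begin{align*}
V_k(d)&=\mn{at}(d)\cup\{(s,c_k(d,e))\mid s\in\Pi,\ (d,e)\in s^\Imc\},\\
m_k(d,e)&=f(V_k(d),c_k(d,e)),\\
c_{k+1}(d,e)&=m_k(d,e)\cap m_k(e,d)^- .
\end{align*}
One may read $m_k(d,e)$ as a message in which $d$ tells $e$ which links between them it still considers possible. Note that $c_k(e,d)=c_k(d,e)^-$ and $c_{k+1}(d,e)\subseteq m_k(d,e)\subseteq c_k(d,e)$.

\begin{lemma}\label{lem:isound}
If $\Imc$ is a model of $\Omc$, then $V_k(d)$ supports $\tp(d)$ for all $d\in\Delta^\Imc$ and $k\geq 0$.
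\end{lemma}

\begin{proof}
We show along the way that $\lk(d,e)\in c_k(d,e)$ whenever $R(d,e)\neq\emptyset$. This holds for $k=0$. If it holds for $k$, we can colour each member $\lk(d,e)$ of the star of $d$ with $c_k(d,e)$, and the resulting view is $V_k(d)$. Hence $V_k(d)$ supports $\tp(d)$, and $\lk(d,e)\in m_k(d,e)$. Likewise $\lk(d,e)^-=\lk(e,d)\in m_k(e,d)$, so $\lk(d,e)\in c_{k+1}(d,e)$.
\end{proof}

For the converse we need stable pieces from which to assemble a model. A \emph{hub} is a pair $H=(\alpha,\Wmc)$ of a set $\alpha\subseteq\Gamma$ and a set $\Wmc$ of colours such that the view
\[
V_H=\alpha\cup\{(s,c)\mid c\in\Wmc,\ p\in c,\ s\in\vis(p)\}
\]
supports $(p,c)$ for all $c\in\Wmc$ and $p\in c$. An element of $\Imc$ may have so many neighbours that some colour around it changes in every round. The next lemma shows that we can nevertheless extract a hub, by discarding the colours that change. Call a colour $c$ \emph{$\ell$-persistent} in $\Imc$ if $c=c_k(d,e)=c_{k+\ell}(d,e)$ for some $d$, $e$, and $k$.

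\begin{lemma}\label{lem:hub}
Let $d\in\Delta^\Imc$, $k_0\geq0$, $\ell\geq1$, and $k_1=k_0+\mu\ell$. There are $k$ with $k_0\leq k<k_1$ and a hub $H=(\alpha,\Wmc)$ such that
\begin{enumerate}
\item all colours in $\Wmc$ are $\ell$-persistent;
\item $c_{k_0}(d,e)\in\Wmc$ for every $e$ with $c_{k_0}(d,e)=c_{k_1}(d,e)$;
\item $V_H$ supports every type that $V_k(d)$ supports.
\end{enumerate}
\end{lemma}

\begin{proof}
For $p\in\Lambda$ and $e\in\Delta^\Imc$, the set $\{i\leq k_1\mid p\in c_i(d,e)\}$ is an initial segment of $\{0,\dots,k_1\}$. Choose an element $e_p$ for which it is longest. Each of the $\lambda$ decreasing sequences $(c_i(d,e_p))_i$ changes at most $\lambda$ times. As $\mu>\lambda^2$, there is $k\in\{k_0,k_0+\ell,\dots,k_1-\ell\}$ such that $c_k(d,e_p)=c_{k+\ell}(d,e_p)$ for all $p$. Put $\alpha=\mn{at}(d)$ and
\[
\Wmc=\{c_k(d,e)\mid e\in\Delta^\Imc,\ c_k(d,e)=c_{k+\ell}(d,e)\}.
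\]
Points 1 and 2 are immediate. We also have:
\begin{itemize}
\item[(a)] If $p\in c_k(d,e)$ for some $e$, then $p$ lies in a colour from $\Wmc$, namely in $c_k(d,e_p)$.
\item[(b)] If $p\in c\in\Wmc$, then $V_k(d)$ supports $(p,c)$. Indeed, $c=c_k(d,e)=c_{k+1}(d,e)\subseteq m_k(d,e)$ for some $e$. In particular, $V_H\subseteq V_k(d)$.
\end{itemize}
Let $S$ be any coloured star with view $V_k(d)$. The colour of a visible member of $S$ occurs in $V_k(d)$ and so has the form $c_k(d,e)$. By~(a), we can give every visible member whose colour is not in $\Wmc$ a new colour from $\Wmc$ that admits it. Call the result $S'$. All its visible members have colours in $\Wmc$, so $V_{S'}\subseteq V_H$. Conversely, each pair $(s,c)\in V_H$ belongs to $V_S$ by~(b). It is produced there by a member of colour $c\in\Wmc$, which we have not touched. Hence $V_{S'}=V_H$.

This proves Point~3. Since members with colours in $\Wmc$ are preserved, it also follows from~(b) that $H$ is a hub.
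\end{proof}

\begin{lemma}\label{lem:icomplete}
Let $d_0$ be an element of an interpretation $\Imc$ such that $V_k(d_0)$ supports both $t_1$ and $t_2$ for all $k<N$. Then $t_1$ and $t_2$ are realized at $\Lmc(\Sigma)$-bisimilar elements of a model of $\Omc$.
\end{lemma}

\begin{proof}
Let $\Pmc_i$ be the set of $\mu^i$-persistent colours. These sets decrease with $i$ and are closed under $c\mapsto c^-$. There are $2^\lambda$ colours, so $\Pmc_i=\Pmc_{i+1}$ for some $i\leq 2^\lambda$. Write $\Pmc$ for this set and $\ell=\mu^i$, so that $\mu\ell\leq N$.

Every $c\in\Pmc$ is $\mu\ell$-persistent. Applying Lemma~\ref{lem:hub} to witnesses $d$ and $k_0$ of this, we obtain a hub $H_c$ whose colours include $c$ and all lie in $\Pmc$. Applying it to $d_0$ and $k_0=0$, we obtain a hub $H_0$ whose colours lie in $\Pmc$ and whose view supports $t_1$ and $t_2$.

We first arrange hubs in a tree $T$. The root carries $H_0$ and has one child for each colour of $H_0$. A child created for the colour $c$ carries $H_{c^-}$ and has one child for each colour of $H_{c^-}$ other than $c^-$. If $y$ is the child of $x$ for $c$, we write $x\cdot c=y$ and $y\cdot c^-=x$. Then $x\cdot c$ is defined for every colour $c$ of the hub at $x$, the hub at $x\cdot c$ has the colour $c^-$, and $(x\cdot c)\cdot c^-=x$.

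We now construct a forest-shaped interpretation $\Jmc$. Each element has a type, a star for this type, and a \emph{position} in $T\cup\{*\}$. If the position is a node $x$ of $T$, then the star is coloured and its view is that of the hub at $x$. We start with two elements of types $t_1$ and $t_2$, both positioned at the root. Whenever a member $p=(t,R,t')$ of the star of an element $u$ is not yet matched, we match it with a new element $v$ of type $t'$ and define the roles so that $R(u,v)=R$. There are two cases.
\begin{itemize}
\item Suppose that $u$ has position $x\in T$ and that $p$ is visible, with colour $c$. Then $c$ is a colour of the hub at $x$. We give $v$ the position $x\cdot c$ and a coloured star with member $(p^-,c^-)$. The definition of a hub provides one with the required view.
\item Otherwise, $v$ gets the position $*$ and a star over $\Lambda$ with member $p^-$, which exists by the definition of $\Lambda$.
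\end{itemize}
In both cases the distinguished member $p^-$ is matched with $u$. We continue until, in the limit, all members are matched, and interpret concept names according to the types. By Lemma~\ref{lem:truth}, $\Jmc$ is a model of $\Omc$ in which every element realizes its type.

Let $u$ have position $x\in T$, and let $H$ be the hub at $x$. Every visible member $(p,c)$ of the star of $u$ is matched with an element at position $x\cdot c$. For the children of $u$, this holds by construction. For the parent of $u$, it follows from $(y\cdot c')\cdot c'^-=y$, since $u$ was created in the first case. So, for $s\in\Pi$, the set of positions of the $s$-successors of $u$ is $\{x\cdot c\mid(s,c)\in V_H\}$. Moreover, $\mn{at}(u)=V_H\cap\Gamma$. Thus having the same position in $T$ is a bisimulation, and it relates the two initial elements.
\end{proof}

It remains to express the views $V_k(d)$ by concepts, although they are defined from colours of pairs. We use the basic fact of communication complexity that the inputs producing a given transcript form a rectangle~\cite{KN97}.

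A \emph{transcript} of length $k$ is a sequence $\tau=(m_0,m'_0,\dots,m_{k-1},m'_{k-1})$ of colours with $m_0\supseteq m_1\supseteq\cdots$ and $m'_0\supseteq m'_1\supseteq\cdots$. It determines the colours $c^\tau_0=\Lambda$ and $c^\tau_{i+1}=m_i\cap(m'_i)^-$. Let $\bar\tau$ result from $\tau$ by swapping each $m_i$ with $m'_i$. We say that $(d,e)$ \emph{has} transcript $\tau$ if $m_i=m_i(d,e)$ and $m'_i=m_i(e,d)$ for all $i<k$. Every pair has exactly one transcript $\tau$ of length $k$, and then $c_k(d,e)=c^\tau_k$. A single element $d$ \emph{fits} $\tau$ if $f(V_i(d),c^\tau_i)=m_i$ for all $i<k$.

\begin{lemma}\label{lem:rectangle}
The pair $(d,e)$ has transcript $\tau$ iff $d$ fits $\tau$ and $e$ fits $\bar\tau$.
\end{lemma}

\begin{proof}
We use induction on the length of $\tau$; length $0$ is trivial. Let $\tau$ have length $k+1$. By the induction hypothesis, either side of the equivalence implies that $(d,e)$ has the prefix of $\tau$ of length $k$ as its transcript, so assume this. Then $c^\tau_k=c_k(d,e)$ and $c^{\bar\tau}_k=c_k(e,d)$. The remaining fitting conditions $f(V_k(d),c^\tau_k)=m_k$ and $f(V_k(e),c^{\bar\tau}_k)=m'_k$ thus say precisely that $m_k(d,e)=m_k$ and $m_k(e,d)=m'_k$.
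\end{proof}

We simultaneously define $\Lmc(\Sigma)$ concepts $\mn{Fit}_\tau$, true at the elements that fit $\tau$, and $\mn{See}_k(s,c)$, true at the elements $d$ with $(s,c)\in V_k(d)$. For a formula $\varphi$ from Lemma~\ref{lem:formula}, let $\varphi[k]$ result from replacing each variable $(s,c)$ with $\mn{See}_k(s,c)$.

\smallskip\noindent\textbf{Inductive Base.} For the empty transcript $\tau$, let $\mn{Fit}_\tau=\top$.

\smallskip\noindent\textbf{Inductive Step.} Given $\mn{Fit}_\tau$ for all $\tau$ of length $k$, put
\begin{align*}
\mn{See}_k(s,c)&=\bigsqcup_{\tau\text{ of length }k,\ c^\tau_k=c}\big(\mn{Fit}_\tau\sqcap\exists s.\mn{Fit}_{\bar\tau}\big),\\
\mn{Fit}_{\tau mm'}&=\mn{Fit}_\tau\sqcap\bigsqcap_{p\in m}\varphi_{p,c^\tau_k}[k]\sqcap\bigsqcap_{p\in\Lambda\setminus m}\neg\varphi_{p,c^\tau_k}[k].
\end{align*}
The first concept has the intended meaning by Lemma~\ref{lem:rectangle}, and the second by Lemma~\ref{lem:formula}. Note that $\varphi_{p,c}$ is false when $p\notin c$.

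\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Let $\Sep(t)=\bigsqcap_{k<N}\varphi_t[k]$, and let $E$ be the disjunction of all $\Sep(t)$ with $C_0\in t$. By Lemma~\ref{lem:isound}, every element $d$ of a model of $\Omc$ satisfies $\Sep(\tp(d))$. Hence $\Omc\models C_0\sqsubseteq E$. If $d$ satisfies $E\sqcap\neg D_0$, then Lemma~\ref{lem:icomplete} applies to a type containing $C_0$ and to $\tp(d)$, so $C_0$ and $\neg D_0$ are jointly consistent. Therefore $E$ is an interpolant whenever they are not.

A transcript is determined by its length and by the number of the $m_i$ and of the $m'_i$ that contain $p$, for each $p\in\Lambda$. So there are at most $(N+1)^{2\lambda+1}$ transcripts of length at most $N$, a triple exponential number. The DAG of $E$ is constructed in time polynomial in this number, the number of colours, and the time bound of Lemma~\ref{lem:formula}.
\end{proof}

\section{Functional Roles}\label{sec:lower}

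We show that neither algorithm can be improved by an exponential, even if counting is used only to say that a role is functional at an element.

\begin{theorem}\label{thm:lower}
Let $b\in\{1,2\}$. For every $n\geq1$ there are $\Omc,C_0,D_0,\Sigma$ of length polynomial in $n$ with the following properties. They contain no role inclusions and no nominals, and they count only by restrictions $(\leq1\ r.\top)$ in $\Omc$.
\begin{enumerate}
\item For $b=1$, they contain no inverse roles, $\Omc\models C_0\sqsubseteq D_0$ has an $\dl{ALC}(\Sigma)$ interpolant, and every such interpolant has role depth at least $\exp_2(n)$ and length at least $\exp_3(n)$.
\item For $b=2$, $\Omc\models C_0\sqsubseteq D_0$ has an $\dl{ALCI}(\Sigma)$ interpolant, and every such interpolant has role depth at least $\exp_3(n)$ and length at least $\exp_4(n)$.
\end{enumerate}
\end{theorem}

We prove both parts together, with $\Lmc=\dl{ALC}$ for $b=1$ and $\Lmc=\dl{ALCI}$ for $b=2$. The concept $C_0$ generates a $b$-ary tree in which the concept name $\mn{End}$ is false. In a bisimilar model, $\neg D_0$ forces every branch of this tree to run a counter with $2^n$ bits. It then traverses the tree down to the points where the counter overflows, and finally demands $\mn{End}$. Checking such a counter bit by bit in bisimilar copies is a known technique~\cite{LW11,AJMOW23}. Here it is functionality that makes the copies agree.

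Let $q=2^n$. We use the role names $r_{j,\epsilon}$ with $1\leq j\leq b$ and $\epsilon\in\{0,1\}$. An $r_{j,\epsilon}$-edge leads to the $j$-th child and carries the otherwise irrelevant bit $\epsilon$. The signature $\Sigma$ consists of these role names and the concept names $B$, $B'$, $\mn{Last}$, and $\mn{End}$. Concept names $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ encode numbers $X,Y<q$ in binary. We use the usual polynomial-length \dl{ALC} concepts $(X=i)$ and $\mn{inc}_r(X)$, the latter saying that all $r$-successors have the value $X+1$ modulo $q$. For a role $s$, put $\go_s(F)=\exists s.\top\to\exists s.F$.

In the following inclusions of $\Omc$, $r$ ranges over all $2b$ role names, and $j$ and $\epsilon$ over all their values. The first group generates the tree, with $K$ as the carry bit of an increment:
\begin{align}
G&\sqsubseteq\neg\mn{End}\sqcap\forall r.G\sqcap\mn{inc}_r(X)\sqcap(\leq1\ r.\top)\sqcap(\exists r_{j,0}.\top\leftrightarrow\neg\exists r_{j,1}.\top)\tag{G1}\\
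G\sqcap(X=0)&\sqsubseteq K\tag{G2}\\
G\sqcap\neg(X=q-1)&\sqsubseteq((K\sqcap B)\to\forall r.K)\sqcap(\neg(K\sqcap B)\to\forall r.\neg K)\tag{G3}\\
G&\sqsubseteq(B'\leftrightarrow\neg(B\leftrightarrow K))\sqcap(\mn{Last}\leftrightarrow((X=q-1)\sqcap K\sqcap B)).\tag{G4}
\end{align}
The second group compares $B'$ with the value of $B$ after $q$ further steps:
\begin{align}
S&\sqsubseteq\go_r(S)\tag{S1}\\
S&\sqsubseteq(B'\to\go_r(T_1\sqcap(Y=0)))\sqcap(\neg B'\to\go_r(T_0\sqcap(Y=0)))\tag{S2}\\
T_\epsilon\sqcap\neg(Y=q-1)&\sqsubseteq\forall r.T_\epsilon\sqcap\mn{inc}_r(Y)\tag{S3}\\
(Y=q-1)&\sqsubseteq(T_1\to B)\sqcap(T_0\to\neg B).\tag{S4}
\end{align}
The third group describes the traversal. For $b=1$, it consists of
\[
W_0\sqcap\neg\mn{Last}\sqsubseteq\go_{r_{1,\epsilon}}(W_0),\qquad W_0\sqcap\mn{Last}\sqsubseteq\mn{End}.
\]
For $b=2$, let $\mn{Root}$ be the conjunction of all $\neg\exists r^-.\top$. Reading $W_j$ as ``$j$ subtrees are finished'', we take instead
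\begin{gather*}
W_0\sqcap\neg\mn{Last}\sqsubseteq\go_{r_{1,\epsilon}}(W_0),\qquad W_1\sqsubseteq\go_{r_{2,\epsilon}}(W_0),\qquad W_0\sqcap\mn{Last}\sqsubseteq W_2,\\
W_2\sqsubseteq\go_{r^-_{j,\epsilon}}(W_j),\qquad W_2\sqcap\mn{Root}\sqsubseteq\mn{End},
\end{gather*}
and we add $G\sqsubseteq(\leq1\ r^-.\top)$ to the first group. Let $C_0=G\sqcap(X=0)$, with the further conjunct $\mn{Root}$ if $b=2$, and let $D_0=\neg(S\sqcap W_0)$.

\begin{lemma}\label{lem:exists}
$C_0$ and $\neg D_0$ are not jointly $\Lmc(\Sigma)$-consistent under $\Omc$.
\end{lemma}

\begin{proof}
Suppose that $\Imc,\Jmc$ are models of $\Omc$ and that a bisimulation relates $d\in C_0^\Imc$ to an element of $(S\sqcap W_0)^\Jmc$. By (G1), the paths from $d$ along role names form an infinite $b$-ary tree. We treat each of its nodes as the element in which the path ends. A node \emph{carries} a concept $F$ if it is related to an element of $F^\Jmc$. We repeatedly use the following consequence of the bisimulation conditions: if $x$ carries $\go_s(F)$, where $s\in\Pi$, and $y$ is the only $s$-successor of $x$, then $y$ carries $F$.

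By (S1), every node carries $S$. Let $x_0,\dots,x_q$ be a downward path, and let $\epsilon$ be the truth value of $B'$ at $x_0$. By (S2) and (S3), $x_i$ carries $T_\epsilon\sqcap(Y=i-1)$ for $1\leq i\leq q$. By (S4), the truth value of $B$ at $x_q$ is $\epsilon$.

Cut a branch into blocks of $q$ nodes and read $B$ and $B'$ in each block as numbers, least significant bit first. By (G1)--(G4), the $B'$-number of a block is its $B$-number plus one modulo $2^q$. We have just seen that it is also the $B$-number of the next block. So some block has the $B$-number $2^q-1$, and its last node satisfies $\mn{Last}$. By K\"onig's lemma, the nodes with no proper ancestor in $\mn{Last}$ form a finite tree.

If $b=1$, all nodes of this finite tree carry $W_0$, and its leaf carries $\mn{End}$. Let $b=2$. We show from the leaves upwards that a node $x$ of the finite tree that carries $W_0$ also carries $W_2$. For a leaf this is one of the inclusions. Otherwise, the first child of $x$ carries $W_0$ and hence $W_2$. As inverse roles are functional on $G$, the node $x$ carries $W_1$. Then the second child carries $W_0$ and hence $W_2$, and so $x$ carries $W_2$. In particular, $d$ carries $W_2$. Since $d$ satisfies the $\dl{ALCI}(\Sigma)$ concept $\mn{Root}$, it carries $\mn{End}$.

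In both cases some node carries $\mn{End}\in\Sigma$ and thus satisfies it, contradicting (G1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
An interpolant exists by Lemmas~\ref{lem:criterion} and~\ref{lem:exists}. Let $E$ be any $\Lmc(\Sigma)$ interpolant. Let $h=q2^q-1$, and call the part of the infinite $b$-ary tree down to depth $h$ its \emph{top}. Let $\eta$ be the number of edges of the top. Then $\eta=h\geq\exp_2(n)$ for $b=1$, and $\eta\geq2^h\geq\exp_3(n)$ for $b=2$. We show that $E$ has role depth at least $\eta$ and contains at least $2^\eta$ occurrences of $\mn{End}$.

Let $\omega$ assign a bit to every edge of the top, and $0$ to all other edges. We turn the tree into an interpretation $\Imc_\omega$. An edge with bit $\epsilon$ that leads to a $j$-th child belongs to $r_{j,\epsilon}$. All nodes satisfy $G$, and $X$ is the depth modulo $q$. On every branch, the $B$-numbers of the blocks are $0,1,2,\dots$ modulo $2^q$. The names $K$, $B'$, and $\mn{Last}$ are determined by (G2)--(G4), and all other concept names are empty. Then $\Imc_\omega$ is a model of $\Omc$ whose root satisfies $C_0$, and hence $E$. On each branch, $\mn{Last}$ first holds at depth $h$.

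Let $\Umc_\omega$ be the following unravelling of $\Imc_\omega$. Its elements are the sequences
\[
x_0\,(s_1,i_1)\,x_1\cdots(s_k,i_k)\,x_k
\]
in which $x_0$ is the root, $s_l\in\Pi$, $(x_{l-1},x_l)\in s_l^{\Imc_\omega}$, and $i_l\in\{0,1\}$ is a \emph{mark}. Such a sequence is an $s_k$-successor of its prefix with $k-1$ steps, and there are no other edges. It satisfies the same concept names from $\Sigma$ as $x_k$, and no others. Mapping each sequence to its last node is an $\Lmc(\Sigma)$-bisimulation, so the root of $\Umc_\omega$ satisfies $E$.

Let $z$ be the following sequence, with all marks $0$. For $b=1$, it descends to depth $h$. For $b=2$, it traverses the top depth-first, visiting first children first, and ends back at the root. Obtain $\Jmc_\omega$ from $\Umc_\omega$ as follows.
\begin{itemize}
\item $S$ holds at the sequences that use only role names and only the mark $0$.
\item Consider a sequence with $k$ steps that uses only role names and has its first mark $1$ at step $l+1$, where $l<k\leq l+q$. It satisfies $(Y=k-l-1)$ and $T_\epsilon$, where $\epsilon$ is the truth value of $B'$ at $x_l$.
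\item $W_0$ holds at the root and at the prefixes of $z$ that end with a downward step. If $b=2$, then $W_j$, for $j=1,2$, holds at the prefixes of $z$ that end with a step up from a $j$-th child, and $W_2$ also holds at those that end at depth $h$.
\item $\mn{End}$ holds at $z$.
\end{itemize}
The first group of inclusions holds in $\Jmc_\omega$ because $G$ is empty. The second holds because the counter in $\Imc_\omega$ is correct and because, for role names $r$, the $r$-successors of a sequence that uses only role names are extensions of it. In the third group, every non-vacuous demand $\go_s(\cdot)$ at a prefix of $z$ is met by the next prefix, and $\mn{End}$ is demanded only at $z$. So $\Jmc_\omega$ is a model of $\Omc$. Its root satisfies $\neg D_0$ and hence does not satisfy $E$.

On $\Sigma$, the interpretations $\Umc_\omega$ and $\Jmc_\omega$ differ only in the truth value of $\mn{End}$ at $z$. Write $E$ using $\top$, $\neg$, $\sqcap$, and $\exists$. The \emph{address} of an occurrence of $\mn{End}$ is the sequence of roles of the existential restrictions above it, outermost first. If an $\Lmc(\Sigma)$ concept $F$ has different truth values at $u$ in $\Umc_\omega$ and $\Jmc_\omega$, then $F$ has an occurrence of $\mn{End}$ whose address labels a walk from $u$ to $z$. This follows by induction on $F$: a difference in a Boolean combination is a difference in one of its arguments, and a difference in $\exists s.F'$ is a difference in $F'$ at some $s$-successor.

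So $E$ has an occurrence of $\mn{End}$ whose address $w_\omega$ labels a walk from the root to $z$. As $\Umc_\omega$ is a tree, this walk visits all prefixes of $z$. Its image in $\Imc_\omega$ is a walk from the root with label $w_\omega$ that visits all nodes of the top, and thus descends along all $\eta$ edges. Hence $E$ has role depth at least $\eta$. Moreover, $w_\omega$ determines $\omega$. Reading it from the root, a letter $r_{j,\epsilon}$ moves to the $j$-th child and reveals that this edge has the bit $\epsilon$, and an inverse role moves to the parent. The $2^\eta$ choices of $\omega$ therefore yield pairwise different occurrences of $\mn{End}$.
\end{proof}

Since role depth is a lower bound on DAG size, and hence on the time needed to output the DAG, this establishes all entries of the table in the introduction.

\section{Conclusion}

We have shown that counting-free interpolants can be computed as DAGs in double exponential time under \dl{ALCHOQ} ontologies and in triple exponential time under \dl{ALCHIQ} ontologies. The first bound is tight already for \dl{ALC} interpolants under \dl{ALCQ} ontologies, and the second for \dl{ALCI} interpolants under \dl{ALCIQ} ontologies. Role inclusions and nominals thus add no exponential to the cost of removing number restrictions, whereas inverse roles add exactly one. For \dl{ALCI} interpolants under \dl{ALCIQ} ontologies, constructing the DAG is provably harder than deciding existence, which takes double exponential time~\cite{KTWZ25}.

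Several questions remain. We do not know whether the bound of Proposition~\ref{prop:flat} is optimal. The models built in Section~\ref{sec:inverse} are in general infinite, so our argument does not cover subsumption in \dl{ALCHIQ} over finite models. It would also be interesting to see whether transcripts help to construct interpolants that may count up to a prescribed threshold.

\end{document}
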